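# Obvious Manipulability of Voting Rules without the Secret Ballot

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aziz and Lam showed that most common voting rules are not obviously manipulable when voters know nothing about the other ballots. We ask which rules keep this property when all voting is public. Voters reveal their rankings by answering a fixed list of questions, one per round, and no voter should ever be able to improve her best or worst case by lying. With one round, this is strategyproofness. Our main theorem settles two rounds for positional scoring rules with $m\ge3$ outcomes and a fixed tie-break order. Such a rule has a suitable two-round election for all sufficiently large electorates if and only if its score gaps $g_p=s_p-s_{p+1}$ are positive with $g_p/g_{m-p}$ strictly increasing, or it is Borda, or it is plurality with three outcomes. We also prove impossibilities for any number of rounds, at least four outcomes and large electorates. No $k$-approval rule qualifies. If the questions treat the outcomes symmetrically, then neither does any Condorcet extension, STV, plurality with runoff, or any strict scoring rule with weakly diminishing differences other than Borda.

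**Keywords:** Social choice · open voting · obvious manipulation · scoring rules.

## 1 Introduction

Many elections have been held without a secret ballot. British parliamentary electors voted in public until 1872, and legislatures and committees still vote by roll call. In such an election, a voter who speaks late can adapt her vote to what she has heard.

The Gibbard–Satterthwaite theorem [11, 19] shows how serious this is. With three or more outcomes, every unanimous and non-dictatorial rule can be manipulated by a voter who knows the other ballots. Troyan and Morrill [20] proposed to rule out only the *obvious* manipulations, those that improve the best or the worst outcome that an agent considers possible. Aziz and Lam [4] applied this idea to voting and found that plurality, Borda, STV, all Condorcet extensions and many other rules are *not obviously manipulable (NOM)*.

Their analysis assumes that ballots are hidden. This assumption does most of the work: a voter who knows nothing can usually exclude nothing, so all her reports have the same best and worst case. As a result, NOM hardly distinguishes between rules in large electorates. Aziz and Lam suggest looking between zero and perfect information to obtain finer comparisons.

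An open election passes through this whole range, since the first speaker knows nothing and the last knows everything. If each voter announces her entire ranking at once, every manipulation by the last speaker is obvious. But rankings can also be revealed in parts. In this paper, we study which rules can be conducted in this way without an obvious manipulation at any moment.

*Contributions.* We consider *questionnaires*: lists of questions that are fixed in advance and put to every voter. Our main result (Theorem 5) characterizes the positional scoring rules that have a two-round NOM questionnaire for all sufficiently large electorates. Two rounds is the least that the Gibbard–Satterthwaite theorem permits. The solutions are an open set of score vectors and two exceptional rules, Borda and three-outcome plurality.

We also prove impossibility results for any number of rounds. Most concern *neutral* questionnaires, which treat all outcomes alike. For Condorcet extensions, we extend the preference reversal paradox from reversals to every fixed rearrangement of the ballot. Table 1 lists the results.

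| Has a NOM questionnaire | Has none ($m\ge4$) |
|---|---|
| Increasing gap ratios (two rounds, neutral, $n$ large) | Every other scoring rule except Borda (two rounds, infinitely many $n$) |
| Borda (two rounds, neutral, $n>m$) | Other strict rules with weakly diminishing differences (neutral, $n$ large) |
| Plurality with $m=3$ (two rounds, neutral, $n\ge6$) | $k$-approval, including plurality ($n$ large) |
| Amendment rule ($m-1$ rounds, not neutral) | Condorcet extensions, STV, plurality with runoff (neutral, $n$ large) |

**Table 1.** Results for $n$ voters and $m$ outcomes. On the right, the number of rounds is unrestricted unless stated.

Publicity changes the comparison between rules. Under a secret ballot, diminishing differences guarantee NOM, whereas the vector $(6,5,4,0)$ is obviously manipulable with three voters [4]. In large open elections, $(6,5,4,0)$ has a neutral NOM questionnaire, whereas the Dowdall vector $(1,\frac12,\frac13,\frac14)$ has none.

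## 2 Related Work

Our starting point is the paper of Aziz and Lam [4]. Arribillaga and Bonifacio [2] subsequently characterized the tops-only NOM rules. Several recent papers strengthen NOM. Ikeda [12] considers voters who expect their worst case to occur, and Arribillaga et al. [3] consider deviations by groups. In housing markets, Demoor et al. [9] let agents know the reports of their own group. In each of these models, an agent reports once.

Ortega and Segal-Halevi [16] and Archbold et al. [1] study NOM for indirect mechanisms, in cake-cutting and for single-parameter agents respectively. Mechanisms in which agents publicly narrow down their preferences are standard in the study of obvious strategyproofness [5, 13, 14]. Conitzer and Sandholm [7] observed that eliciting votes can leak information that is useful to manipulators, and Conitzer et al. [8] study dominating manipulations under partial information. Comparing sets by their best and worst elements is also the basis of the Duggan–Schwartz theorem [10].

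Our two-round constructions use two known facts. Scoring rules cannot be manipulated by reversing a ballot, as shown by Sanver and Zwicker [18]. Borda satisfies Arrow's independence condition and is strategyproof on the cyclic rotations of a ranking, as shown by Barbie et al. [6]; Lemma 9 is in the spirit of their analysis. For Condorcet extensions, we use the preference reversal paradox, stated in [18] and proved in the form we need by Peters [17]. These works concern direct manipulation. An open election must also get from the set of all rankings to a safe set without creating an obvious manipulation on the way.

## 3 Preliminaries

There is a set $N$ of $n\ge3$ voters and a set $O$ of $m\ge3$ outcomes. A *ballot* $P$ is a strict ranking $\succ_P$ of $O$, its reverse is $P^{\rm rev}$, and $\mathcal L$ is the set of ballots. A voting rule is a function $f:\mathcal L^n\to O$. Ties are broken by an arbitrary fixed priority order. We write $B_P(S)$ and $W_P(S)$ for the best and worst element of $S\subseteq O$ under $P$.

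**Definition 1.** An *$r$-round questionnaire* is a sequence $\pi_0,\dots,\pi_r$ of partitions of $\mathcal L$, each strictly refining the previous one, where $\pi_0=\{\mathcal L\}$ and $\pi_r$ consists of singletons.

In round $t$, the voters speak one after another. Each publicly announces a block of $\pi_t$ contained in her previous block. After round $r$, the rule is applied to the announced ballots.

When voter $i$ speaks in round $t$, she knows a set $R_j$ containing the ballot of each other voter $j$. It is a block of $\pi_t$ if $j$ has spoken in this round, and a block of $\pi_{t-1}$ otherwise. We call $R=\prod_{j\ne i}R_j$ a *round-$t$ history*. The set of outcomes that are *possible* if $i$ answers according to $P$ is denoted by $f(P,R)$.

**Definition 2.** A questionnaire is *NOM for $f$* if for every round $t$, voter $i$, round-$t$ history $R$, and ballots $P,P'$ in the same block of $\pi_{t-1}$,
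$$W_P(f(P,R))\succeq_P W_P(f(P',R))\quad\text{and}\quad B_P(f(P,R))\succeq_P B_P(f(P',R)).$$

For the first speaker of round 1, this is NOM as in [4]. For $r=1$, the definition is equivalent to strategyproofness.

*Remark 1.* It suffices to check histories in which all other voters have spoken. Every history is a union of these, and both inequalities are preserved under unions. For anonymous rules, it therefore makes no difference whether the speaking order is fixed or arbitrary.

**Definition 3.** A questionnaire is *neutral* if each $\pi_t$ is invariant under renaming the outcomes.

View a ballot as a bijection from the positions $\{1,\dots,m\}$ to $O$. Renaming acts simply transitively on $\mathcal L$. Hence the blocks of a neutral $\pi_t$ are the cosets $\{P\circ h:h\in H_t\}$ of a group $H_t$ of permutations of positions, and $S_m=H_0\supsetneq\dots\supsetneq H_r=\{\mathrm{id}\}$.

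Throughout, "$n$ large" means that $n$ exceeds a bound depending only on $m$ and, where relevant, the score vector. There are finitely many questionnaires, so the bound can be taken to be the same for all of them.

## 4 Conditions for not being Obviously Manipulable

We begin with conditions that apply to all voting rules. The first is an open-election version of the no-veto condition of [4].

**Lemma 1.** *A two-round questionnaire is NOM for $f$ if (i) $f(P,R)=O$ for every ballot $P$ and round-1 history $R$, and (ii) at no profile can a voter gain by switching to a ballot in her own block of $\pi_1$.*

*Proof.* In round 1, all ballots leave the same outcomes possible. In round 2, the truth is weakly better at each profile in the history, and so also in the best and worst case. ∎

The next two conditions are necessary. In both lemmas, the questionnaire is assumed to be NOM for $f$.

**Lemma 2.** *Let $P,P'$ lie in one block of $\pi_{r-1}$. If switching some voters from $P$ to $P'$ changes the outcome from $w$ to $u\ne w$, then $w\succ_P u$ and $u\succ_{P'}w$.*

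*Proof.* The last speaker of round $r$ knows all other ballots. Hence a single switch moves the outcome weakly down in $P$ and weakly up in $P'$. Switch the voters one at a time. ∎

**Lemma 3.** *Consider any moment of the election, and let $x$ be an outcome that is still possible. Let $V\subseteq N$. For $j\in V$, let $P_j$ be a ballot in $j$'s current block that ranks $x$ above all other possible outcomes. Then $x$ wins in some completion of the election in which each $j\in V$ casts $P_j$.*

*Proof.* We continue the election while keeping $x$ possible. A speaker outside $V$ always has an answer that does so. When $j\in V$ speaks at history $R$, we have $x\in f(P',R)$ for some $P'$ in her block. Nothing that $P_j$ ranks above $x$ is possible, so the best case inequality gives $x\in f(P_j,R)$. She can therefore answer according to $P_j$. ∎

We now apply Lemma 2 to *Condorcet extensions*, the rules that elect an outcome whenever it beats every other outcome by a strict majority.

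**Lemma 4.** *Let $m\ge4$, let $n$ be large, and let $h\ne\mathrm{id}$ be a permutation of positions. Under every Condorcet extension, some voter at some profile gains by switching from $P$ to $P\circ h$, or from $P\circ h$ to $P$, for some ballot $P$.*

*Proof.* Peters [17, Theorems 4 and 5] proved that for $m\ge4$, and for odd $n\ge15$ or even $n\ge24$, every Condorcet extension can be manipulated by reversing a ballot. So let $h$ be a permutation other than the reversal, and suppose that no such gain exists.

Choose $\varepsilon\in\{1,2\}$ with the parity of $n$, and outcomes $a,b,c$. Take a profile that contains every ballot at least four times and has these majority margins:

- $c$ beats $a$ by $\varepsilon$;
- $a$ beats $b$, and $b$ beats $c$, by $\varepsilon+4$;
- each of $a,b,c$ beats each remaining outcome by $\varepsilon+8$.

Such a profile exists for large $n$ by McGarvey's construction [15]. A pair of ballots can change any one margin by 2, and a ballot together with its reverse changes none.

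Let $w$ be the winner. Define $(u,u',k)$ to be $(c,b,4)$ if $w=a$, $(b,a,4)$ if $w=c$, and $(a,c,2)$ otherwise. The outcomes $u,u',w$ are distinct.

Passing from $P$ to $P\circ h$ reverses some pairs of positions but not all. Hence some position belongs both to a reversed pair and to an unreversed pair. Placing $u$ there, we obtain ballots $P,P'$, related by $h$ in one direction or the other, which agree on $\{u,w\}$ and satisfy $u'\succ_Pu$ and $u\succ_{P'}u'$.

Switch $k$ voters from $P$ to $P'$. The margin of $u$ over $u'$ becomes $4-\varepsilon>0$. Its margin over $w$ is unchanged and positive. Each of its other margins was at least $\varepsilon+2k$ and falls by at most $2k$. So $u$ now wins. As in Lemma 2, this forces $w\succ_Pu$ and $u\succ_{P'}w$, a contradiction. ∎

**Theorem 1.** *For $m\ge4$ and $n$ large, no Condorcet extension has a neutral NOM questionnaire.*

*Proof.* The group $H_{r-1}$ contains some $h\ne\mathrm{id}$. Lemma 4 then contradicts Lemma 2. ∎

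Neutrality cannot be dropped. The *amendment rule* starts with $o_1$ as the incumbent. In step $t=1,\dots,m-1$, it replaces the incumbent by $o_{t+1}$ if a strict majority prefers $o_{t+1}$. It is a Condorcet extension.

**Theorem 2.** *For all $m,n\ge3$, the amendment rule has a NOM questionnaire with $m-1$ rounds.*

*Proof.* In round $t$, ask for the ranking of $o_1,\dots,o_{t+1}$. The last speaker knows the incumbent, and her answer determines the winner $u$ of step $t$. The other voters form a majority and can still put each later outcome at the top or the bottom. So the possible outcomes are $\{u,o_{t+2},\dots,o_m\}$. The truthful answer gives the weakly better $u$, and Remark 1 applies. ∎

STV repeatedly eliminates the outcome with the fewest first places. Plurality with runoff holds a majority vote between the two outcomes with the most first places. Proofs omitted from the main text are in the appendix.

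**Theorem 3.** *For $m\ge3$ and $n$ large, neither STV nor plurality with runoff has a neutral NOM questionnaire.*

## 5 Positional Scoring Rules

A positional scoring rule is given by $s_1\ge\dots\ge s_m$ with $s_1>s_m$. A ballot $P$ gives $s_p$ points to its $p$th outcome, and the highest total wins. We write $v(P)\in\mathbb R^O$ for the vector of these points and $g_p=s_p-s_{p+1}$ for the *gaps*. The rule is Borda if all gaps are equal, plurality if only $g_1$ is positive, and *strict* if all gaps are positive.

**Definition 4.** A set $T\subseteq\mathcal L$ is *independent* if $v_x(P)-v_y(P)=v_x(P')-v_y(P')$ whenever $P,P'\in T$ order $x$ and $y$ in the same way.

**Lemma 5.** *(a) No voter can gain by switching between two ballots of an independent set. (b) If $s_1>s_2$ and $n$ is large, then in every NOM questionnaire the blocks of $\pi_{r-1}$ are independent.*

*Proof.* (a) Suppose a switch from $P$ to $P'$ changes the winner from $y$ to $x\succ_Py$. Then $v_x(P')-v_y(P')>v_x(P)-v_y(P)\ge0$. So $x\succ_{P'}y$, which contradicts independence.

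(b) Suppose $P,P'$ lie in one block, both rank $x$ above $y$, and $v_x-v_y$ is larger at $P'$. Let $Q=P$ if $y$ has priority over $x$, and $Q=P'$ otherwise. Let a second voter cast $Q$ with $x$ and $y$ exchanged. If $n$ is odd, let three more voters put $(x,y)$ in positions $(1,2)$, $(2,3)$ and $(3,1)$. Split the rest evenly between $x\succ y\succ\cdots$ and $y\succ x\succ\cdots$.

For large $n$, both $x$ and $y$ are ahead of all other outcomes. The first voter elects $y$ by casting $P$ and $x$ by casting $P'$. This contradicts Lemma 2. ∎

### 5.1 k-Approval

The $k$-approval rule, for $0<k<m$, gives one point to each of the first $k$ positions and none to the others. We treat $k\ge2$ and $k=1$ separately.

**Lemma 6.** *If $s_1=s_2$ and $n\ge m-1$, the rule has no NOM questionnaire.*

*Proof.* Let $y$ have priority over $x$. Initially $x$ is possible: it wins if everyone ranks it first and each other outcome is ranked last by someone. By Lemma 3 with $V=N$, it also wins when everyone ranks $x$ first and $y$ second. But there $y$ beats $x$ on the tie-break. ∎

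**Lemma 7.** *For $m\ge4$ and $n\ge13$, plurality has no NOM questionnaire.*

*Proof.* Call a partition *polarized* if, whenever $P,P'$ lie in one block and have different tops, the top of $P'$ is the bottom of $P$. Since $\pi_r$ is polarized and $\pi_0$ is not, some $\pi_t$ is polarized while $\pi_{t-1}$ is not. Take $P,P'$ in one block of $\pi_{t-1}$ with tops $a\ne b$, such that $P$ has bottom $x\ne b$. Choose $w\notin\{a,b,x\}$.

Let $T_x,T_a,T_b$ be blocks of $\pi_t$ containing ballots whose top and bottom are $(x,b)$, $(a,b)$ and $(b,w)$ respectively. In each block, only the two named outcomes can be tops. Let $D\subseteq\{b,w\}$ be the set of tops in $T_b$.

Let $c_k(u)\in\{k-1,k\}$ be the largest number of votes with which $u$ does not beat $x$ when $x$ has $k$ votes. Put $c_k=\sum_{u\in D}c_k(u)$, and take the largest $k$ with $k+c_k\le n-1$. Then $k\ge4$ and $n-1-k-c_k\le2$. Let $k$ voters announce $T_x$, let $c_k$ voters announce $T_b$, and let the rest announce $T_a$, apart from a last speaker with ballot $P$.

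If she is truthful, $x$ can win with $k$ votes, since $a$ has at most three. If she follows $P'$, then $x$ has at most $k$ votes and $D$ has at least $c_k+1$, so $x$ cannot win. Her worst case improves. ∎

The two lemmas give the following.

**Theorem 4.** *For $m\ge4$ and $n\ge\max\{13,m-1\}$, no $k$-approval rule has a NOM questionnaire.*

### 5.2 Two-Round Elections

**Definition 5.** A scoring rule has *increasing gap ratios* if it is strict and $\rho_p=g_p/g_{m-p}$ satisfies $\rho_1<\dots<\rho_{m-1}$.

For example, this holds whenever $0<g_1<\dots<g_{m-1}$. To interpret the condition, suppose a fraction $\theta$ of a group casts $P$ and the rest cast $P^{\rm rev}$. The $p$th outcome of $P$ then has average score $\ell_p(\theta)=\theta s_p+(1-\theta)s_{m+1-p}$, and
$$\ell_p(\theta)-\ell_{p+1}(\theta)=\theta g_p-(1-\theta)g_{m-p}.\tag{1}$$
With increasing gap ratios, every position $p$ is the unique maximizer for some $\theta_p$. Take $\theta_1=1$ and $\theta_m=0$, and otherwise choose $\rho_{p-1}<(1-\theta_p)/\theta_p<\rho_p$.

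**Lemma 8.** *The following rules have a neutral two-round NOM questionnaire: (a) every rule with increasing gap ratios, for $n$ large; (b) Borda, for $n>m$; (c) plurality with $m=3$, for $n\ge6$.*

*Proof.* (a) First ask for the ballot up to reversal. The blocks $\{P,P^{\rm rev}\}$ are independent, since their members agree on no pair. By Lemmas 1 and 5, it remains to show that every outcome $x$ is possible throughout round 1.

Choose $\eta>0$ with $\ell_p(\theta_p)\ge\ell_q(\theta_p)+\eta$ for all $p\ne q$. Assign arbitrary blocks to the other voters who have not spoken. In each block fix a ballot $P$, and let $p$ be the position of $x$ in it. Let a fraction $\theta_p$ of the voters in this block, rounded down, cast $P$, and let the rest cast $P^{\rm rev}$. Whatever the speaker casts, $x$ leads each rival by at least $\eta(n-1)-(m!+1)(s_1-s_m)$. This is positive for large $n$.

(b) Take $s_p=m-p$, and first ask for the ballot up to cyclic rotation. The blocks are independent [6]: if $x$ is above $y$, their score difference is the cyclic distance from $x$ to $y$. Every other voter can still rank $x$ first, which gives $x$ a lead of at least $n-1$ over each rival. The speaker can reduce a lead by at most $m-1$. So Lemmas 1 and 5 apply.

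Part (c) is proved in the appendix. ∎

*Remark 2.* In (a) and (b), the ballots that elect $x$ do not depend on the speaker's ballot. So a liar also gains nothing in the best or worst case by adapting her second answer to what she hears.

For the converse, we must rule out every other first question. We start by describing independent sets. For ballots $P,P'$, let $\delta_p$ be the change in the score of the $p$th outcome of $P$ when $P$ is replaced by $P'$. Call $p$ a *cut* of $P'$ if $\delta_p\ne\delta_{p+1}$. The cuts divide $P$ into *intervals*.

**Definition 6.** A set $T\subseteq\mathcal L$ is *balanced* if every outcome has a weakly highest score at some point of $\operatorname{conv}v(T)$.

**Lemma 9.** *Suppose $s_1>s_2$ and the rule is not Borda. Let $T$ be independent, and fix $P\in T$.*

*(a) Each $P'\in T$ has $\delta_1\le\dots\le\delta_m$. It ranks its intervals in the reverse order to $P$, and each interval keeps its internal gaps. Its set of cuts is neither $\{1\}$ nor $\{m-1\}$.*

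*(b) If $|v(T)|\ge3$, then each $P'\in T$ has at most one cut, and $|v(T)|\le m-2$.*

*(c) If $T$ is balanced, then $v(T)=\{v(P),v(P^{\rm rev})\}$.*

*Proof.* (a) Let $p<q$. If $P'$ keeps the order of the $p$th and $q$th outcomes of $P$, then $\delta_p=\delta_q$. If it reverses them, then $\delta_p\le\delta_q$. So $\delta$ is nondecreasing, and outcomes in different intervals are reversed. The scores in an interval all shift by the same amount, so its gaps are preserved. If the only cut were $1$ or $m-1$, an interval of length $m-1$ would move by one position, and all gaps would be equal.

(b) All ballots of $T$ that reverse the $p$th and $q$th outcomes give the same value of $\delta_q-\delta_p$. Hence, if two ballots both have a cut in a set $I$ of consecutive indices, their jumps $\delta_{p+1}-\delta_p$ have the same sum over $I$. In particular, the cuts determine $\delta$, whose entries sum to zero.

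Let $C',C''$ be different nonempty sets of cuts, with $e\in C'\setminus C''$. Suppose $C'$ has another element $e'$, and take any $e''\in C''$. Let $I$ be the smallest set of consecutive indices containing $e,e',e''$. If $e$ were an endpoint of $I$, the two sums would agree over both $I$ and $I\setminus\{e\}$, although only one ballot jumps at $e$. So $e$ lies strictly between $e'$ and $e''$.

As $e''$ was arbitrary, $e'\notin C''$. The same argument then puts $e'$ strictly between $e$ and $e''$, which is impossible. Thus $C'=\{e\}$, and by symmetry $C''$ is a singleton. By (a), only $m-3$ singletons are available, so $|v(T)|\le m-2$.

(c) If $|v(T)|\ne2$, then no ballot has a cut at 1, by (a) and (b). The second outcome of $P$ is then always $g_1$ points behind the first, so $T$ is not balanced. Hence $v(T)=\{v(P),v(P')\}$ for some $P'$. Score differences within an interval are constant on $T$, so balance forces them to be zero. Thus $v(P')$ is nondecreasing along $P$, and it equals $v(P^{\rm rev})$. ∎

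The next lemma is the main step. It says that a low-dimensional answer cannot put any outcome at a definite disadvantage.

**Lemma 10.** *Let $s_1>s_2>s_m$ and let $n$ be large. In a NOM questionnaire, every block $T$ of $\pi_1$ with $\dim\operatorname{conv}v(T)\le m-3$ is balanced.*

*Proof.* Let $Z=\operatorname{conv}v(T)$. Suppose that for some outcome $x$, the concave function $\mu(z)=z_x-\max_{y\ne x}z_y$ is negative on $Z$. Let $X$ be the convex hull of the vectors $v(P)$ over ballots $P$ with top $x$. Since $s_2>s_m$, it has dimension $m-2$. Define
$$G(\alpha)=\max\{\mu(\alpha z+(1-\alpha)\xi):z\in Z,\ \xi\in X\}.$$
This function is continuous and concave, with $G(0)>0>G(1)$. So it has a unique zero $\alpha^*$, and it is positive on $[0,\alpha^*)$.

We claim that some ballot $P$ with top $x$ satisfies
$$\mu(\alpha^*z+(1-\alpha^*)v(P))<0\quad\text{for all }z\in Z.\tag{2}$$
Otherwise, for each such $P$ there is $z_P\in Z$ such that $x$ has a weakly highest score in $w_P=\alpha^*z_P+(1-\alpha^*)v(P)$.

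Suppose some $w_P$ is not a constant vector. In the average of all the $w_P$, outcome $x$ is then weakly highest and strictly above some $y$. The average of the $v(P)$ lies in the relative interior of $X$. We can therefore perturb it within $X$, moving a small amount to $y$ from every outcome other than $x$ and $y$. This makes $x$ strictly highest, contradicting $G(\alpha^*)=0$.

So every $w_P$ is constant, and they are all equal because their coordinates have the same sum. But then $Z$ contains a scaled copy of $-X$, which has dimension $m-2$. This contradiction proves the claim.

By continuity, (2) still holds with $\alpha^*$ replaced by some $\alpha<\alpha^*$. Let the first $\lfloor\alpha n\rfloor$ speakers announce $T$. For large $n$, outcome $x$ is possible because $G(\alpha)>0$. Yet it cannot win if all remaining voters cast $P$. This contradicts Lemma 3. ∎

Two cases remain: rules for which reversal pairs are balanced only through ties, and rules with three outcomes.

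**Lemma 11.** *Let $m\ge4$ and $s_1>s_2$. Suppose that for all large $n$ there is a NOM questionnaire in which every block $T$ of $\pi_1$ is balanced and satisfies $v(T)=\{v(P),v(P^{\rm rev})\}$ for each $P\in T$. Then the rule has increasing gap ratios.*

**Lemma 12.** *For $0<\sigma<\frac12$, there are infinitely many $n$ for which the rule $(1,\sigma,0)$ has no two-round NOM questionnaire.*

We can now state the characterization.

**Theorem 5.** *Let $m\ge3$ and fix a tie-break order. A positional scoring rule has a two-round NOM questionnaire for every sufficiently large $n$ if and only if it has increasing gap ratios, or it is Borda, or it is plurality with $m=3$. In these cases the questionnaire can be taken to be neutral.*

*Proof.* Sufficiency is Lemma 8. For necessity, Lemma 6 gives $s_1>s_2$. Suppose the rule is not Borda.

If $m=3$, normalize the scores to $(1,\sigma,0)$ with $\sigma<1$. The rule is plurality if $\sigma=0$, and it has increasing gap ratios if $\sigma>\frac12$. Lemma 12 excludes the remaining values.

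If $m\ge4$, Lemma 7 gives $s_2>s_m$. For large $n$, the blocks of $\pi_1$ are independent by Lemma 5. By Lemma 9(b), each has at most $m-2$ score vectors, so each is balanced by Lemma 10. Lemma 9(c) now supplies the hypothesis of Lemma 11. ∎

### 5.3 Strict Rules with Diminishing Differences

A strict rule has *weakly diminishing differences* if $g_1\ge\dots\ge g_{m-1}$. Under a secret ballot, all these rules are NOM [4]. By Theorem 5, only Borda among them has a two-round NOM questionnaire for all large $n$. With at least four outcomes, further neutral questions do not help.

**Theorem 6.** *Let $m\ge4$, and fix a strict scoring rule with weakly diminishing differences. For $n$ large, it has a neutral NOM questionnaire, with any number of rounds, if and only if it is Borda.*

The proof works backwards from the end of the election. The last question can only decide between two ballots. The question before it must then decide among at least four, whereas Lemma 3 permits at most three.

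**Corollary 1.** *Let $m\ge4$ and let $n$ be large. Among the $k$-approval rules, the Condorcet extensions, STV, plurality with runoff, Dowdall ($s_p=1/p$) and Borda, only Borda has a neutral NOM questionnaire.*

## 6 Conclusion

We have studied obvious manipulations in elections without secrecy. One public round leads back to the Gibbard–Satterthwaite theorem, but two rounds suffice for a full-dimensional family of scoring rules in large electorates. We determined exactly which scoring rules have this property, and showed that many familiar rules fail for every neutral questionnaire.

Several questions remain open. We have not classified all scoring rules for three or more rounds, and we do not know whether Theorems 3 and 6 need neutrality. The necessity part of Theorem 5 gives failure for infinitely many electorate sizes, and does not determine the answer for each $n$. Finally, our impossibility results concern questions that are fixed in advance and common to all voters. It would be interesting to know how much more is possible when the chair can choose each question after hearing the previous answer.

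## Appendix

### Proof of Theorem 3

Let $t$ be the first round such that $H_t$ fixes position 1. Answers in round $t$ then reveal tops. Some block of $\pi_{t-1}$ contains ballots $P,P'$ with different tops $a,b$. We distinguish two cases.

**Case 1:** $P,P'$ can be chosen so that $b$ is not the bottom of $P$. Let $x$ be that bottom.

**Case 2:** They cannot. The orbit of position 1 under $H_{t-1}$ is then $\{1,m\}$. So $H_t$ also fixes position $m$, and answers in round $t$ reveal bottoms. Let $x$ be any outcome other than $a,b$.

Put $k=\lfloor3n/10\rfloor$. Put $k'=k$ if $x$ has priority over $b$, and $k'=k-1$ otherwise. The last speaker has ballot $P$. The others announce the blocks of $k$ ballots with top $x$ and bottom $b$, of $k'$ ballots with top $b$ and bottom $a$, and of $n-1-k-k'$ ballots with top $a$.

Outcomes without first places drop out with no effect. For large $n$, both rules end with a majority vote between $a$ and one of $x,b$. This opponent is $x$ under $P$ and $b$ under $P'$. Under $P$, outcome $x$ wins if the others cast the ballots just described. In Case 1, the lie $P'$ therefore improves the worst case. In Case 2 the bottoms are known, so $P$ certainly elects $x$ and $P'$ certainly elects her favourite $a$. ∎

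### Proof of Lemma 8(c)

First ask for the ballot up to reversal. Round 2 is covered by Lemma 5(a). By Remark 1, it suffices to consider the last speaker of round 1.

Each other voter can vote for exactly two outcomes. Let $d(x)$ of them be able to vote for $x$, so that $d(x)+d(y)\ge n-1$ for $x\ne y$. To test whether $x$ is possible, we may let all $d(x)$ vote for it. The votes of the remaining other voters can be divided freely between its two rivals.

If the speaker votes for a rival, then $n-d(x)$ votes are divided, subject only to that rival receiving at least one. This constraint does not affect whether $x$ can win. Indeed, if $x$ wins when all these votes go to the other rival, then $d(x)\ge n/2\ge3$, and moving one vote across is harmless. So whether $x$ is possible depends only on whether the speaker votes for $x$, and doing so can only help $x$.

If some report makes $x$ impossible, then an even division fails, so $d(x)\le(n+1)/3$. Two such outcomes would give $n-1\le2(n+1)/3$, contrary to $n\ge6$. Hence either all reports leave the same set possible, or, for one outcome $x$, reports with top $x$ leave $O$ and all others leave $O\setminus\{x\}$.

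In the latter case, the truth always leaves the speaker's top possible. If her top is $x$, no report excludes her bottom. If it is not, a lie can only enlarge the set of possible outcomes. ∎

### Proof of Lemma 11

By balance, each position $p$ maximizes $q\mapsto\ell_q(\theta_p)$ for some $\theta_p$. Since $s_1>s_2$, we have $0<\theta_p<1$ for $1<p<m$. Suppose the rule does not have increasing gap ratios. We construct worst case manipulations for arbitrarily large $n$.

**Case 1 ($s_p+s_{m+1-p}$ is constant).** Normalize this constant to zero, so that $v(P^{\rm rev})=-v(P)$. Let $x$ have the highest priority, and let $Q$ rank some $y$ first, $x$ second and some $y'$ last. Since $s_1>s_2\ge s_{m-1}>s_m$, there is $\lambda\in(0,1)$ for which
$$\varphi(z)=z_x-\lambda z_y-(1-\lambda)z_{y'}$$
vanishes at $v(Q)$. Let $P$ end with $y\succ y'\succ x$. Let $P'$ start with $y\succ y'$ and end with $x$. As $m\ge4$, we have $\varphi(v(P'))<\varphi(v(P))<0$.

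Let $n$ be even. Let $n-2$ voters announce the block of $Q$, and one voter the block of $P$. If the last speaker casts $P$, all scores can be zero, and then $x$ wins. If she casts $P'$, the value of $\varphi$ at the total score vector is at most $\varphi(v(P'))+|\varphi(v(P))|<0$, so $x$ cannot win. Thus $P'$ improves the worst case of $P$.

**Case 2 ($s_p+s_{m+1-p}$ is not constant).** Now $q\mapsto\ell_q(\theta)$ is never constant, since $\ell_1(\theta)=\ell_m(\theta)$ forces $\theta=\frac12$. There are two subcases.

(i) Some $g_p$ is zero, where necessarily $1<p<m$. By (1) at $\theta_p$, also $g_{m-p}=0$. So $\ell_p$ and $\ell_{p+1}$ are identical.

(ii) All gaps are positive. By (1), $\rho_{p-1}\le(1-\theta_p)/\theta_p\le\rho_p$ for all $1<p<m$. For some $p$, both are equalities, so positions $p-1,p,p+1$ tie at $\theta_p$. Here $m\ge5$, because for $m=4$ equal consecutive ratios give $g_1=g_3$, which is Case 1.

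Write $\theta=\theta_p$. Fix an outcome $x$ and a set of rivals, $Y=\{y\}$ in (i) and $Y=\{y,y'\}$ in (ii). We use ballots with the following positions.

| Ballot | (i): positions of $x,y$ | (ii): positions of $x,y,y'$ |
|---|---|---|
| base | $p,\ p+1$ | $p,\ p+1,\ p-1$ |
| $Q$ | $1,\ 2$ | $2,\ 3,\ 4$ |
| $P^+$ | $m,\ m-1$ | $m,\ m-2,\ m-1$ |
| $P^-$ | $m,\ 1$ | $m,\ 2,\ 1$ |

Let $M$ be a large multiple of $m!$. Assign $M$ voters evenly to all base ballots, and let them announce the corresponding blocks. Suppose $\kappa$ of them end up with the score vector of their base ballot, and the rest with that of its reverse. In (i), they give $x$ a lead of zero over $y$. In (ii), they give $x$ leads of $c(\kappa-\theta M)$ over $y$ and $-c'(\kappa-\theta M)$ over $y'$, for constants $c,c'>0$.

Let $k$ further voters announce the block of $Q$, and let a last speaker cast $P$. Call $(k,P)$ *good* if, in some completion, $x$ beats every member of $Y$ by score or tie-break. We may assume that the $k$ voters cast $Q$. Each then adds $g_1$ to the lead in (i), and $(g_2,\,g_2+g_3)$ to the leads in (ii).

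The pair $(0,P^-)$ is not good. Taking $\kappa=\lfloor\theta M\rfloor$ shows that $(K,P^-)$ is good for some $K$ independent of $M$. Let $k\le K$ be least such that $(k,P^-)$ is good. Replacing $P^-$ by $P^+$ adds $s_1-s_{m-1}$ to the lead in (i), and $(s_2-s_{m-2},\,s_1-s_{m-1})$ to the leads in (ii). This is at least the contribution of one ballot $Q$. So $(k-1,P^+)$ is good, while $(k-1,P^-)$ is not.

In a good completion for $(k-1,P^+)$, we may take $|\kappa-\theta M|$ to be bounded independently of $M$. This is forced in (ii), and $\kappa$ is free in (i). Spread these $\kappa$ voters as evenly as possible over the base ballots. Up to a bounded error, $x$ then scores $M\ell_p(\theta)$. Each outcome outside $Y\cup\{x\}$ scores $M$ times the average of $\ell_q(\theta)$ over the remaining positions, again up to a bounded error.

That average is less than $\ell_p(\theta)$, because the positions of $Y\cup\{x\}$ are maximizers and $q\mapsto\ell_q(\theta)$ is not constant. Hence $x$ wins for large $M$. With $n=M+k$, the last speaker's bottom outcome is therefore possible under $P^+$ and impossible under $P^-$. ∎

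### Proof of Lemma 12

Consider a two-round NOM questionnaire with $n$ large. By Lemmas 5 and 9, each block of $\pi_1$ is a singleton or a reversal pair. Lemma 10 excludes singletons.

Let $O=\{x,a,b\}$, where $x$ has the highest priority. For each large $k$, there is a unique integer $M$ with
$$\Lambda:=k(2-\sigma)-M(1-2\sigma)\in[\sigma,1-\sigma).$$
Let $n=k+M$, and let the first $M$ speakers announce that $x$ is in the middle. Suppose $i$ of them rank $a$ first. Suppose the other $k$ voters rank $x$ first, with $j$ of them ranking $a$ second.

The scores of $x,a,b$ are $S=k+\sigma M$, $\ i+\sigma j$ and $M-i+\sigma(k-j)$. So $x$ wins exactly when
$$i\in[S-\sigma j-\Lambda,\ S-\sigma j].$$
For large $k$ and $0\le j\le\lceil1/\sigma\rceil$, this interval lies in $(0,M)$. It moves by $\sigma$ with each increase in $j$. Since $\Lambda\ge\sigma$, it contains an integer for some such $j$. Since $\Lambda<1-\sigma$, it contains none for some other such $j$.

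Thus $x$ is possible, but it cannot win for some choice of ballots with top $x$ for the remaining voters. This contradicts Lemma 3. ∎

### Proof of Theorem 6

Borda is covered by Lemma 8. Suppose that another rule in the class has a neutral NOM questionnaire, with $n$ large. Its gaps are nonincreasing and not all equal, so
$$s_1-s_p>s_{m+1-p}-s_m\qquad(1<p<m).\tag{3}$$
Indeed, equality would give $g_i=g_{i+m-p}$ for all $i<p$, and hence constant gaps.

**Step 1: the last question.** Let $P\ne P'$ lie in one block of $\pi_{r-1}$. The block is independent by Lemma 5, and $v(P)\ne v(P')$ since the rule is strict. By Lemma 9(a), the first interval of $P$ moves to the bottom and the last moves to the top, both keeping their gaps. By (3), both are singletons. So $P'$ has at least two cuts, and Lemma 9(b) shows that the block is $\{P,P'\}$.

Thus $|H_{r-1}|=2$, and the two ballots of each block exchange top and bottom. It follows that $r\ge2$ and $|H_{r-2}|\ge4$.

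**Step 2: a group that supports only two outcomes.** Fix a ballot with top $y$ and bottom $y'$, and call the other outcomes *inner*. Consider all ballots obtained from it by permuting outcomes within the intervals of Step 1. Let a first group of voters announce their blocks of $\pi_{r-1}$ in equal proportions.

Switching to the other ballot of the block changes the score vector by the same amount for all these voters. So their possible average score vectors fill out a segment $Z$ as the group grows. At one end, each outcome gets the mean score of its interval. At the other end, it gets the mean score of the mirror-image interval.

The function $\max(z_y,z_{y'})$ equals $s_1$ at both ends and $(s_1+s_m)/2$ at the midpoint, and it is linear on each half. By strictness and (3), every inner outcome $u$ is below it at these three points. Hence
$$\mu_u(z):=z_u-\max(z_y,z_{y'})<0\quad\text{on }Z.$$

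**Step 3: a group that brings one more outcome into contention.** Let $\beta^*\in(0,1)$ be the least $\beta$ such that $\mu_u((1-\beta)z+\beta\xi)\ge0$ for some inner $u$, some $z\in Z$ and some mixture $\xi$ of score vectors of ballots. In any solution at $\beta^*$, every ballot in the mixture ranks $u$ first. Otherwise, raising $u$ to the top would make the inequality strict, and $\beta^*$ could be lowered.

Take a solution, and call its outcome $x$. Move $y$ and $y'$ to the last two positions of each of its ballots, keeping their relative order. This preserves the inequality. Let a second group announce the blocks of the resulting ballots in the proportions of the mixture, and let $\Xi$ be the convex set of its possible average score vectors.

By Step 1, all ballots in these blocks have their top in $\{x,y,y'\}$. So for every inner $u\ne x$,
$$\mu_u<0\quad\text{on }(1-\beta^*)Z+\beta^*\Xi.\tag{4}$$
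Let $G(\beta)$ be the maximum of $\mu_x$ on $(1-\beta)Z+\beta\Xi$. It is negative for $\beta<\beta^*$ and zero at $\beta^*$. It is concave with $G(1)>0$, so it is positive for $\beta>\beta^*$.

**Step 4: a constraint on the previous question.** Let $P,P'$ lie in one block of $\pi_{r-2}$, with score changes $\delta_p$ as before. We claim that
$$\delta_p\le\tfrac12(\delta_q+\delta_{q'})\qquad(p<q<q').\tag{5}$$
Suppose instead that $\gamma=\delta_p-\frac12(\delta_q+\delta_{q'})>0$. Take a third group $V$. Half its members have a ballot with $x,y,y'$ in positions $p,q,q'$, and half have that ballot with $y$ and $y'$ exchanged. Let $\zeta$ be their average score vector. By neutrality, they can switch within their blocks of $\pi_{r-2}$ so that $x$ gains $\gamma$ on average against each of $y$ and $y'$.

Give the three groups sizes proportional to $1-\beta$, $\beta$ and $\varepsilon$. Let $F(\beta)$ be the maximum of $\mu_x$ on $(1-\beta)Z+\beta\Xi+\varepsilon\zeta$. As $\varepsilon\to0$, it converges uniformly to $G$. So for small $\varepsilon$, we can choose $\beta$ close to $\beta^*$ with $F(\beta)=-\varepsilon\gamma/2$. Then:

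- by (4) and compactness, no inner outcome other than $x$ can win, whatever $V$ casts;
- if $V$ is truthful, then $x$ cannot win;
- if $V$ switches, the maximum of $\mu_x$ becomes $\varepsilon\gamma/2$, so $x$ can win.

All the inequalities involved are strict, so these statements survive rounding to whole voters when $n$ is large. Consider the moment in round $r-1$ when the first two groups have spoken and $V$ has not. Outcome $x$ is possible, and every member of $V$ ranks it above the other possible outcomes. This contradicts Lemma 3 and proves (5).

**Step 5: counting.** Again let $P,P'$ lie in one block of $\pi_{r-2}$, and let $p$ be the position in $P$ of the top of $P'$.

If $p=1$, then $\delta_1=0$. The $m-1\ge3$ other changes sum to zero, and by (5) every two of them have a nonnegative sum. So they all vanish, and $P'=P$. Distinct ballots in a block therefore have distinct tops.

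If $2\le p\le m-2$, average (5) over all pairs of positions below $p$. In $P'$, the outcomes from these positions occupy at best positions $2,\dots,m+1-p$. Hence
$$s_1-s_p=\delta_p\le\frac1{m-p}\sum_{q>p}\delta_q\le\frac1{m-p}\sum_{j=2}^{m+1-p}(s_j-s_{j+p-1})<s_1-s_p.$$
For the last inequality, each term is at most $s_1-s_p$ by weakly diminishing differences, and the final term is smaller by (3). This is a contradiction.

So $p\in\{1,m-1,m\}$, and a block of $\pi_{r-2}$ has at most three ballots. This contradicts $|H_{r-2}|\ge4$. ∎
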